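\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}

\title{Sharp Thresholds for the Spectral Rigidity of\\ Stochastic Operators on Closed Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
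Djellouli showed that a regular Sturm--Liouville operator with a bounded random potential has a number rigid spectrum, whatever the law of the potential. We determine how far this phenomenon extends. For Schr\"odinger operators on closed manifolds, with magnetic fields and matrix potentials allowed, it holds in dimensions $1$ and $3$ and in no other dimension. In odd dimension $d$, the eigenvalues outside a bounded set determine the power sums of order at most $k$ of those inside, for every bounded random potential with $k+(d-4)/2$ derivatives in $L^2$. This exponent is optimal whenever it is positive. For example, on a five-dimensional torus with a constant magnetic field, two H\"older continuous potentials can have the same spectrum except that one of them lacks a single eigenvalue. We also find the exact order of rigidity for stationary Gaussian potentials on the circle with zero spatial mean. If the $n$-th Fourier coefficient has standard deviation of order $n^{-a}$, with $a>1/2$, then the $k$-th power sum is rigid if and only if $k\le a+3/2$.
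\end{abstract}

\section{Introduction}

A point process is number rigid when the points outside a bounded set reveal how many points lie inside it \cite{GP,HS}. Some processes reveal more. The zeros of the planar Gaussian analytic function also determine the sum of the hidden points \cite{GP}, and Ghosh and Krishnapur \cite{GK} constructed Gaussian entire functions whose zeros determine any prescribed finite number of power sums and no others.

For random Schr\"odinger operators, number rigidity was proved by Bufetov \cite{Buf} for the Airy-$2$ process, and by Gaudreau Lamarre, Ghosal and Liao \cite{GGL} for a broad class of one-dimensional operators with Gaussian noise. The latter authors proposed two further directions: higher dimensions, and information about the hidden eigenvalues beyond their number. These works bound the variance of linear statistics, and so depend on the law of the noise. Djellouli \cite{Dj}, continuing \cite{DGL}, found a criterion that does not. If $r_n$ and $\lambda_n$ are the unperturbed and perturbed eigenvalues, then the spectrum is number rigid as soon as
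\begin{equation}\label{eq:Dj}
\sum_{i\le n}|\lambda_i-r_i|=o(r_n)\quad\text{almost surely.}
\end{equation}
It follows that a regular Sturm--Liouville operator is number rigid under every bounded random perturbation, however heavy its tails or complicated its correlations.

In this paper we find the dimensions, the regularities and the orders of rigidity for which a statement of this kind is true on closed manifolds. We then ask how much more can be recovered when the law is Gaussian, and answer this on the circle.

\subsection{Motivation and Set-Up}

\begin{definition}
Let $k\ge0$ be an integer. A locally finite point process $\Pi$ on $\R$ is \emph{$k$-rigid} if, for every bounded Borel set $B$ and every integer $0\le l\le k$, the power sum $\int_Bx^l\,d\Pi$ is almost surely equal to a measurable function of $\Pi|_{B^c}$. Number rigidity is the case $k=0$.
\end{definition}

\begin{definition}
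A \emph{background} of dimension $d$ is an operator $H=\nabla^*\nabla$, where $\nabla$ is a smooth unitary connection on a Hermitian vector bundle over a closed connected Riemannian $d$-manifold $M$. A \emph{potential} is a measurable field $V$ of Hermitian endomorphisms of the bundle, and a random potential is a random element of $L^1$. We write $\Pi_V$ for the spectrum of $H+V$, counted with multiplicity, and $\theta_V(t)=\Tr e^{-t(H+V)}$. Two potentials are \emph{almost isospectral} if the signed measure $\nu=\Pi_V-\Pi_{\tilde V}$ has finite support.
\end{definition}

The trivial line bundle with the trivial connection gives the usual Schr\"odinger operator. Other line bundles give magnetic Schr\"odinger operators with real potentials.

Weyl's law gives $r_n\asymp n^{2/d}$, so for $d\ge2$ even a nonzero constant potential violates \eqref{eq:Dj}. A random constant also changes the heat trace by an amount of order $t^{1-d/2}$, which does not vanish as $t\to0$. Both observations suggest that rigidity for arbitrary laws is special to dimension one. This turns out to be false. Our starting point is that the question is a deterministic one.

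\begin{prop}\label{prop:pairs}
Let $\mathcal C$ be a class of potentials. The process $\Pi_V$ is $k$-rigid for every random potential $V$ with values in $\mathcal C$ if and only if every almost isospectral pair in $\mathcal C$ satisfies
\begin{equation}\label{eq:moments}
\int x^l\,d\nu=0,\qquad 0\le l\le k .
\end{equation}
\end{prop}

\begin{proof}
Assume \eqref{eq:moments} and fix $B$. Given $\Pi_V|_{B^c}$, sample $\tilde V$ from the conditional law of $V$, independently of $V$. Almost surely, both potentials lie in $\mathcal C$ and $\nu$ is carried by $B$. Their power sums over $B$ of order at most $k$ therefore agree. Two conditionally independent and identically distributed variables agree almost surely only if their conditional law is a point mass, so $\Pi_V$ is $k$-rigid. Conversely, if a pair violates \eqref{eq:moments}, choose between its members with a fair coin and let $B$ contain the support of $\nu$.
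\end{proof}

\subsection{New Results}

We begin with number rigidity for bounded potentials.

\begin{theorem}\label{thm:dim}
The following are equivalent for an integer $d\ge1$.
\begin{enumerate}[(i)]
\item On every background of dimension $d$, every almost surely bounded random potential has a number rigid spectrum.
\item $d=1$ or $d=3$.
\end{enumerate}
\end{theorem}

In even dimensions the failure is elementary and occurs for constant potentials. In odd dimensions it is caused by roughness, and there is a critical exponent.

\begin{theorem}\label{thm:sharp}
Let $d$ be odd, let $k\ge0$ be an integer, and put
\[
s_*=k+\frac{d-4}{2}.
\]
\begin{enumerate}[(a)]
\item On every background of dimension $d$, if $V\in L^\infty\cap W^{\max(s_*,0),2}$ almost surely, then $\Pi_V$ is $k$-rigid.
\item Suppose $s_*>0$. There is a flat $d$-torus with a constant magnetic field (no field if $d=1$) that carries two almost isospectral real potentials
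\[
V,\tilde V\in\bigcap_{0<\sigma<s_*}C^\sigma\qquad\text{with}\qquad\int x^k\,d\nu\ne0 .
\]
When $d=5$ and $k=0$, one can arrange that $\nu$ is a single Dirac mass.
\end{enumerate}
\end{theorem}

By Proposition \ref{prop:pairs}, part (b) shows that the exponent in (a) cannot be lowered when it is positive, even if one measures derivatives in the uniform norm.

\begin{remark}
Part (a) comes from the absence of integer powers of $t$ in the odd-dimensional heat trace. For smooth metrics, Aldana and P\'erez \cite{AP} used this fact to show that closed manifolds of odd dimension cannot have spectra that differ in the position of just one eigenvalue. Smith \cite{Sm}, following Smith and Zworski \cite{SZ}, obtained heat trace expansions for scalar potentials in $L^\infty\cap W^{m,2}$ with $m$ an integer. Together with Proposition \ref{prop:pairs}, his theorem already gives (ii)$\Rightarrow$(i) in Theorem \ref{thm:dim} for the scalar Laplacian. The critical exponent $s_*$ is never an integer, and we adapt their method to reach it. The main new point is (b), which shows that the odd-dimensional obstruction really disappears below $s_*$.
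\end{remark}

\begin{remark}
All our counterexamples in dimension $d\ge2$ have a magnetic field, and those in even dimension $d\ge4$ have matrix potentials. We do not know whether the scalar Laplacian without a magnetic field admits a counterexample to (i) on some closed manifold.
\end{remark}

Our last result concerns $-\frac{d^2}{dx^2}+q$ on the circle $\T=\R/\pi\Z$. Let $(\zeta_n)_{n\ge1}$ be independent standard complex Gaussian variables and put $\zeta_{-n}=\overline{\zeta_n}$.

\begin{theorem}\label{thm:gauss}
Let $a>1/2$, let $\sigma_n\asymp n^{-a}$ be positive numbers, and let $\kappa>0$ be any random variable independent of $(\zeta_n)$. For
\[
q(x)=\kappa\sum_{n\ne0}\sigma_{|n|}\,\zeta_n\,e^{2inx},
\]
the process $\Pi_q$ is $k$-rigid if and only if $k\le a+3/2$. For each integer $k>a+3/2$ there is a bounded interval over which the $k$-th power sum is not determined by the outside eigenvalues.
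\end{theorem}

Thus every finite order $k\ge2$ occurs as the exact order of rigidity of a Schr\"odinger operator with a Gaussian potential. This is a spectral counterpart of the hierarchy of \cite{GK}. We know of no earlier random Schr\"odinger operator whose order of rigidity was shown to be positive and finite.

These potentials lie in $W^{s,2}$ exactly when $s<a-1/2$, so Theorem \ref{thm:sharp} only gives $k<a+1$. The additional half unit has a different source. Occasionally an antiperiodic spectral gap is unusually short, and short gaps forbid small changes of the periodic spectrum.

Theorem \ref{thm:sharp}(b) and the negative half of Theorem \ref{thm:gauss} rest on one construction, given in Section \ref{sec:hill}. It moves finitely many periodic eigenvalues on the circle and fixes all the others. If the move preserves the first $j-1$ power sums, it changes the squared length of the $n$-th gap by $O(n^{2-2j})$. Taking products with magnetic tori then turns a change in a high power sum into a change in the number of eigenvalues.

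\begin{notation}
We write $f\lesssim g$ if $f\le Cg$ for a constant $C$, and $f\asymp g$ if also $g\lesssim f$. The symbols $W^{s,2}$ and $C^\sigma$ denote Sobolev and H\"older spaces. The letter $\Delta$ is reserved for Hill's discriminant.
\end{notation}

\section{Applications}

\subsection{Singular Impurities in Three Dimensions}

In dimension three, boundedness can be relaxed to the scale-invariant class $L^{3/2}$. A similar statement holds in a confining trap.

\begin{prop}\label{prop:3d}
The spectrum of the form sum $H+V$ is number rigid in each of the following cases.
\begin{enumerate}[(a)]
\item $H$ is a background of dimension $3$, and $V\in L^{3/2}$ almost surely.
\item $H=-\nabla^2+U$ on $\R^3$, where $U\ge0$ is locally bounded and tends to infinity, and almost surely $V$ is real, compactly supported and in $L^{3/2}$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $R=(H+E)^{-1}$ with $E\ge1$, and let $T=R^{1/2}VR^{1/2}$. The kernel of $R$ is $O(\dist(x,y)^{-1})$ uniformly in $E$, and it tends to $0$ off the diagonal as $E\to\infty$. The Hardy--Littlewood--Sobolev inequality and dominated convergence give
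\[
\|T\|_{\rm HS}^2\lesssim\iint|V(x)|\,|R(x,y)|^2\,|V(y)|\,dx\,dy\longrightarrow0 .
\]
For large $E$, the resolvent $R_V=(H+V+E)^{-1}$ satisfies
\[
R_V-R=-RVR+R^{1/2}T^2(1+T)^{-1}R^{1/2},
\]
and the last term has trace norm $o(E^{-1})$. On compact sets, the diagonal heat kernel of $H$ is $(4\pi t)^{-3/2}(1+O(t))$; in case (b) this follows from the Feynman--Kac formula. Hence $R^2(x,x)=(8\pi\sqrt E)^{-1}+O(E^{-3/2})$ on the support of $V$. So $RVR$ is of trace class and
\[
E\Tr(R_V-R)=-\frac{\sqrt E}{8\pi}\int\operatorname{tr}V+o(1).
\]
When two positive compact operators differ by an operator of trace class, the trace of the difference is the sum of the differences of their ordered eigenvalues (Krein's trace formula). For an almost isospectral pair we get
\[
\int\frac{E}{x+E}\,d\nu(x)=E\Tr(R_V-R_{\tilde V})=c\sqrt E+o(1)
\]
with a constant $c$. The left side tends to $\nu(\R)$, so $c=0$ and $\nu(\R)=0$. Now apply Proposition \ref{prop:pairs}, whose proof also covers case (b).
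\end{proof}

For instance, one may take $V=\sum_{i\le N}A_i\phi(x-X_i)$ on $\R^3$, with $\phi$ a compactly supported Coulomb singularity. The joint law of the number $N<\infty$, the charges $A_i$ and the positions $X_i$ is arbitrary. This is a three-dimensional version of the shot noise example in \cite{Dj}, and it needs no condition on the growth rate of the trap.

\subsection{Brownian and Stable Potentials on the Circle}

An $\alpha$-stable L\'evy process on $[0,\pi)$ has bounded paths. By Theorem \ref{thm:sharp}(a) with $d=k=1$, the resulting spectrum on $\T$ determines both the number and the sum of the hidden eigenvalues.

A Brownian bridge minus its spatial mean is the case $a=1$ of Theorem \ref{thm:gauss}. The outside eigenvalues then determine the number, the sum and the sum of squares of the hidden ones, but not in general the sum of cubes. If $\kappa^2$ is a positive $(\alpha/2)$-stable variable, with $0<\alpha<2$, then the potential in Theorem \ref{thm:gauss} is a symmetric $\alpha$-stable process. So the same exact orders occur for potentials with infinite variance.

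\section{Proof of New Results}

\subsection{Proof of Theorem \ref{thm:sharp}(a)}

\begin{lemma}\label{lem:heat}
Let $s\ge0$ with $2s\in\Z$, and let $V\in L^\infty\cap W^{s,2}$ on a background of dimension $d$. There is a polynomial $p$ such that $t^{d/2}\theta_V(t)=p(t)+o(t^{2+s})$ as $t\to0$.
\end{lemma}

\begin{proof}
Duhamel's formula gives
\[
\theta_V(t)=\theta_0(t)+\sum_{n\ge1}\frac{(-t)^n}{n}T_n(t),\qquad
T_n(t)=\int\Tr\big(Ve^{-r_1tH}\cdots Ve^{-r_ntH}\big)\,dr .
\]
The integral is over the simplex $r_i>0$, $\sum r_i=1$, of mass $1/(n-1)!$. By H\"older's inequality for Schatten norms, the integrand is at most $\|V\|_\infty^n\theta_0(t)$ in absolute value. The terms with $n>2+s$ therefore contribute $o(t^{2+s-d/2})$ in total.

We use the standard heat kernel expansion \cite[Theorem 2.30]{BGV}. Given $A$ and a small $\delta>0$, there are finitely many smooth kernels $u_i$, supported in $\{\dist(x,y)<\delta\}$, with
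\begin{equation}\label{eq:parametrix}
e^{-tH}(x,y)=(4\pi t)^{-d/2}e^{-\dist(x,y)^2/4t}\sum_it^iu_i(x,y)+O(t^A)
\end{equation}
uniformly for $0<t\le1$. In particular $t^{d/2}\theta_0$ and $t^{d/2}T_1$ have complete expansions in integer powers of $t$. Put $m=\lfloor s\rfloor$. Since $3+m>2+s$, it remains to show that
\begin{equation}\label{eq:Tn}
t^{d/2}T_2=\text{polynomial}+o(t^s),\qquad t^{d/2}T_n=\text{polynomial}+O(t^m)\quad(n\ge3).
\end{equation}

Write the trace in $T_n$ as an integral over $(x_1,\dots,x_n)\in M^n$, and set $x_{n+1}=x_1$. The heat kernel and the main term of \eqref{eq:parametrix} have bounded $L^1$ norm in each variable. Replacing the heat kernels by their main terms, one at a time, thus costs $O(t^A)$ uniformly in $r$. We take $A$ large enough to ignore this error.

A partition of unity in $x_1$ now places all the points in one chart, over which the bundle is trivial. There we have $\dist(x,x')^2=\langle g(x,x')(x-x'),x-x'\rangle$, with $g$ smooth and uniformly positive definite near the diagonal. Expand the matrix products and substitute
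\[
\varepsilon=\sqrt t,\qquad x_i=x+\varepsilon y_i,\qquad y_1=y_{n+1}=0 .
\]
Then $t^{d/2}T_n$ becomes a finite sum of expressions
\[
\Phi(\varepsilon)=\iiint G(x,y,\varepsilon,r)\prod_{i=1}^nf_i(x+\varepsilon y_i)\,dx\,dy\,dr .
\]
Here the $f_i\in L^\infty\cap W^{s,2}(\R^d)$ are localized entries of $V$, and
\[
G=\psi(x_1,\dots,x_n,r,\varepsilon^2)\prod_{i=1}^nr_i^{-d/2}
\exp\Big(-\frac{\langle g(x_i,x_{i+1})(y_i-y_{i+1}),y_i-y_{i+1}\rangle}{4r_i}\Big),
\]
where $\psi$ is smooth, compactly supported in the $x_i$, and polynomial in $r$ and $\varepsilon^2$. This defines $\Phi$ on $[-1,1]$. The integrand is invariant under $(y,\varepsilon)\mapsto(-y,-\varepsilon)$, so $\Phi$ is even. Moreover,
\begin{equation}\label{eq:Gbound}
|\partial_x^\alpha\partial_\varepsilon^lG|\lesssim(1+|y|)^l\prod_{i=1}^nr_i^{-d/2}e^{-c|y_i-y_{i+1}|^2/r_i}.
\end{equation}
The product on the right is a constant multiple of a finite-dimensional density of a Brownian bridge. All its moments are bounded uniformly in $r$.

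Suppose for the moment that the $f_i$ are smooth. The derivative $\Phi^{(l)}$ is a sum of integrals, in $y$ and $r$, of monomials in $y$ times
\begin{equation}\label{eq:inner}
\int\partial_\varepsilon^{l'}G\,\prod_i(\partial^{\alpha_i}f_i)(x+\varepsilon y_i)\,dx,\qquad l'+\sum_i|\alpha_i|=l .
\end{equation}
If $n=2$ and $l\le2s$, Sobolev duality bounds \eqref{eq:inner} by $\|f_1\|_{W^{s,2}}\|f_2\|_{W^{s,2}}$ times finitely many $x$-derivatives of $\partial_\varepsilon^{l'}G$. If $n\ge3$ and $l\le2m$, first integrate by parts in $x$ so that no $f_i$ carries more than $m$ derivatives. Then use H\"older's inequality and the Gagliardo--Nirenberg bound
\[
\|\partial^\alpha f\|_{L^{2m/|\alpha|}}\lesssim\|f\|_\infty+\|f\|_{W^{m,2}},\qquad 1\le|\alpha|\le m .
\]
With \eqref{eq:Gbound}, we obtain
\[
\|\Phi\|_{C^{2s}}\lesssim\|f_1\|_{W^{s,2}}\|f_2\|_{W^{s,2}}\quad(n=2),\qquad
\|\Phi\|_{C^{2m}}\lesssim\prod_i\big(\|f_i\|_\infty+\|f_i\|_{W^{m,2}}\big)\quad(n\ge3).
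\]
For general $f_i$ we mollify. This gives $\Phi\in C^{2s}$ when $n=2$, and $\Phi\in W^{2m,\infty}$ when $n\ge3$. The Taylor polynomials of an even function are polynomials in $\varepsilon^2=t$, and \eqref{eq:Tn} follows.
\end{proof}

Now let $d$ be odd and $s=\max(s_*,0)$, so that $2+s-d/2\ge k$. For an almost isospectral pair in $L^\infty\cap W^{s,2}$, Lemma \ref{lem:heat} gives
\[
\sum_{l\ge0}\frac{(-t)^l}{l!}\int x^l\,d\nu=\theta_V(t)-\theta_{\tilde V}(t)=t^{-d/2}p(t)+o(t^k)
\]
for a polynomial $p$. The term $t^{-d/2}p(t)$ contains no integer power of $t$. Hence \eqref{eq:moments} holds, and Proposition \ref{prop:pairs} applies.\qed

\subsection{Deforming the Periodic Spectrum}\label{sec:hill}

We recall some standard facts \cite{MW,PT}. Let $q\in L^2(\T)$ have mean zero. The discriminant $\Delta(\lambda,q)$ is the trace of the transfer matrix of $-y''+qy=\lambda y$ over $[0,\pi]$. It is entire in $(\lambda,q)$. In its Picard series the term linear in $q$ is a multiple of $\int q=0$. So, uniformly on bounded sets of $q$,
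\begin{equation}\label{eq:disc}
|\Delta(\lambda,q)-2\cos\pi\sqrt\lambda|\lesssim\|q\|_{L^2}^2\,\frac{e^{\pi|\operatorname{Im}\sqrt\lambda|}}{1+|\lambda|}.
\end{equation}
For real $q$, the zeros of $\Delta^2-4$ are
\[
\lambda_0<\lambda_1^-\le\lambda_1^+<\lambda_2^-\le\lambda_2^+<\cdots,\qquad\lambda_n^\pm=n^2+o(1),\qquad\Delta(\lambda_n^\pm)=2(-1)^n .
\]
They are the eigenvalues of $L=-\frac{d^2}{dx^2}+q$ on $\R/2\pi\Z$. For real $\lambda>\lambda_0$, we have $|\Delta|>2$ exactly in the gaps $(\lambda_n^-,\lambda_n^+)$. The spectrum $\Pi_q$ on $\T$ is the zero set of $\Delta-2$, with multiplicity. It consists of $\lambda_0$ and the $\lambda_n^\pm$ with $n$ even, and we list it as $\mu_0<\mu_1\le\mu_2<\cdots$. Put
\[
\gamma_n=\lambda_n^+-\lambda_n^-,\qquad\tau_n=\tfrac12(\lambda_n^++\lambda_n^-),\qquad\Gamma_n=\{|\lambda-n^2|=n/2\}.
\]

For $s>1/2$, let $\F_s\subset L^2(\T)$ be the Banach space of complex functions $q=\sum_{n\ne0}q_ne^{2inx}$ with $\|q\|_s=\sup|n|^s|q_n|<\infty$. The next lemma is a variant of Kappeler's gap coordinates \cite{Ka}. Smoothing estimates for them in Sobolev spaces are due to Kuksin and Perelman \cite{KP}, and related gap asymptotics are in \cite{Po}. We need pointwise bounds, so we give the proof.

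\begin{lemma}\label{lem:coord}
Fix $s>1/2$ and let $\epsilon_n=n^{-1}\log(2n)$. There is $c>0$ such that, for every $n\ge1$, there are holomorphic functions $z_n,z_{-n}$ on $\{q\in\F_s:\epsilon_n\|q\|_s<c\}$ with
\[
|z_{\pm n}-q_{\pm n}|\lesssim\epsilon_n\|q\|_s^2\,n^{-s}.
\]
For real $q$ in this set, $z_{-n}=\overline{z_n}$, $\gamma_n=2|z_n|$ and $|\tau_n-n^2|\lesssim\epsilon_n\|q\|_s^2$. The constants depend only on $s$.
\end{lemma}

\begin{proof}
Work on $\R/2\pi\Z$ with the orthonormal basis $e_m=e^{imx}$, and let $R_0=(\lambda+\frac{d^2}{dx^2})^{-1}$. For $\lambda\in\Gamma_n$ we have $|\lambda-m^2|\ge\frac12\max(n,|m^2-n^2|)$. Therefore
\[
\sum_m|\lambda-m^2|^{-1}\lesssim\epsilon_n,\qquad\|qR_0\|_{L^2\to L^2}\lesssim\|q\|_s/n .
\]
For small $c$, the Neumann series for $(\lambda-L)^{-1}$ converges on $\Gamma_n$, and the Riesz projection is
\[
\mathsf P=\frac1{2\pi i}\oint_{\Gamma_n}\sum_{l\ge0}R_0(qR_0)^l\,d\lambda .
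\]
The same holds along the segment from $0$ to $q$. For real $q$, it follows that $\mathsf P$ is the spectral projection for $\lambda_n^\pm$.

Introduce the norm $\|f\|_*=\sup_m(1+|m+n|)^s|f_m|$. We have $(qf)_m=\sum_{l\ne0}q_lf_{m-2l}$ and $1+|m+n|\le3|l|(1+|m-2l+n|)$. So on $\Gamma_n$,
\[
\|qR_0f\|_*\lesssim\epsilon_n\|q\|_s\|f\|_*,\qquad\|qR_0e_{-n}\|_*\lesssim\|q\|_s/n,\qquad\|R_0f\|_*\le2\|f\|_*/n .
\]
The contour has length $\pi n$, and summing the series gives
\begin{equation}\label{eq:Pest}
\|\mathsf Pe_{-n}-e_{-n}\|_*\lesssim\epsilon_n\|q\|_s,\qquad\|q\mathsf Pe_{-n}-qe_{-n}\|_*\lesssim\epsilon_n\|q\|_s^2 .
\end{equation}
The same estimates hold for $e_n$, with the weight centered at $n$.

Define $2\times2$ matrices, indexed by $\alpha,\beta\in\{n,-n\}$, by
\[
G_{\alpha\beta}=\langle\mathsf Pe_\beta,e_\alpha\rangle,\qquad
A_{\alpha\beta}=\langle(L-n^2)\mathsf Pe_\beta,e_\alpha\rangle=\langle q\mathsf Pe_\beta,e_\alpha\rangle .
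\]
Let $A^0$ have zero diagonal and entries $A^0_{\pm n,\mp n}=q_{\pm n}$. Measure a matrix by its largest diagonal entry plus $n^s$ times its largest off-diagonal entry, in absolute value. This norm is submultiplicative. In it, \eqref{eq:Pest} gives
\[
G-1=O(\epsilon_n\|q\|_s),\qquad A-A^0=O(\epsilon_n\|q\|_s^2),\qquad A^0=O(\|q\|_s).
\]
Hence $\mathsf M=G^{-1/2}AG^{-1/2}=A^0+O(\epsilon_n\|q\|_s^2)$. Set $z_{\pm n}=\mathsf M_{\pm n,\mp n}$.

For real $q$, the matrix $G$ is the Gram matrix of $\mathsf Pe_{\pm n}$, so $\mathsf M$ is Hermitian with eigenvalues $\lambda_n^\pm-n^2$. Complex conjugation commutes with $L$ and exchanges $e_n$ and $e_{-n}$, so the two diagonal entries of $\mathsf M$ are equal. They are therefore $\tau_n-n^2$, and $\gamma_n=2|z_n|$.
\end{proof}

Near $0$, the map $q\mapsto z=\sum z_ne^{2inx}$ differs from the identity by a holomorphic map into $\F_{s+3/4}$ of size $O(\|q\|_s^2)$. By the inverse function theorem it has a holomorphic inverse $Q$ on a small ball $\B=\{\|z\|_s<\rho\}$. The map $Q$ takes real functions to real functions, and
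\begin{equation}\label{eq:Q}
\|Q(z)-z\|_{s+3/4}\lesssim\|z\|_s^2 .
\end{equation}
From now on we regard spectral quantities of $Q(z)$ as functions of $z\in\B$.

Shrink $\rho$ if necessary. By \eqref{eq:disc}, we have $|\Delta|\lesssim1$ and $|\Delta-2(-1)^n|\gtrsim1$ on $\Gamma_n$, uniformly in $n\ge1$ and $z\in\B$. By Rouch\'e's theorem, $\Delta-2(-1)^n$ has two zeros inside $\Gamma_n$, both within $1/8$ of $n^2$, and $\Delta-2$ has one zero within $1/8$ of $0$. So each $\tau_n$ and each $\gamma_n^2$ is a bounded holomorphic function on $\B$. For even $m$, so are the coefficients of
\[
P(\lambda,z)=\prod_{i=0}^m(\lambda-\mu_i).
\]

The following lemma is the key step. Its uniqueness argument, which counts zeros in the gaps, goes back to Garnett and Trubowitz \cite{GT}.

\begin{lemma}\label{lem:deform}
Let $j\ge2$, let $m\ge j$ be even, and let $N$ be a real polynomial of degree at most $m+1-j$. There are holomorphic functions $F_n=F_n(z;N)$ on $\B$, linear in $N$ and real for real $z$, with
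\begin{equation}\label{eq:Fbound}
\sup_{\B}|F_n|\le C_N\,n^{2-2j}
\end{equation}
and the following property. Let $z\in\B$ be real with $z_n\ne0$ for all $n\ge1$, and let $\partial$ be the derivative at $z$ in a real direction of $\F_s$. If $\partial\gamma_n^2=F_n(z;N)$ for all $n\ge1$, then
\[
\partial P=N\qquad\text{and}\qquad\partial\mu_i=0\quad\text{for all }i>m .
\]
\end{lemma}

\begin{proof}
The function $D=(\Delta-2)N/P$ is entire in $\lambda$. Define
\[
F_n=-\frac{2}{\pi i}\oint_{\Gamma_n}\frac{(\lambda-\tau_n)\,D(\lambda)}{\Delta(\lambda)-2(-1)^n}\,d\lambda .
\]
On $\Gamma_n$ we have $|N/P|\lesssim n^{-2j}$ and $|\lambda-\tau_n|\lesssim n$, which gives \eqref{eq:Fbound}.

At a real $z$ with all $z_n\neq0$, every gap is open and all zeros of $\Delta^2-4$ are simple. Writing a prime for the derivative in $\lambda$, the residue theorem and implicit differentiation give
\[
F_n=-2\gamma_n\Big[\frac{D}{\Delta'}\Big]_{\lambda_n^-}^{\lambda_n^+},\qquad
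\partial\gamma_n^2=-2\gamma_n\Big[\frac{\partial\Delta}{\Delta'}\Big]_{\lambda_n^-}^{\lambda_n^+}.
\]
Let $h=\partial\Delta-D$, an entire function that is real on $\R$. By hypothesis, $h/\Delta'$ takes the same value at the two ends of each gap. Since $\Delta'$ has opposite signs there, $h$ has a zero $\xi_n\in[\lambda_n^-,\lambda_n^+]$ for every $n\ge1$.

We have $\xi_n=n^2+O(1)$. By \cite[Appendix E]{PT}, the product $\omega(\lambda)=\prod_n(\xi_n-\lambda)/n^2$ equals $(1+o(1))\sin(\pi\sqrt\lambda)/(\pi\sqrt\lambda)$ uniformly on the circles $|\lambda|=(n+\frac12)^2$, as $n\to\infty$. On these circles,
\[
|\omega|\gtrsim|\lambda|^{-1/2}e^{\pi|\operatorname{Im}\sqrt\lambda|},\qquad|h|\lesssim|\lambda|^{-1}e^{\pi|\operatorname{Im}\sqrt\lambda|}.
\]
The second bound follows from \eqref{eq:disc}, Cauchy's estimate in $z$, and $N/P=O(|\lambda|^{-j})$. The entire function $h/\omega$ thus vanishes by the maximum principle, so $\partial\Delta=D$.

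It follows that $\partial\mu_i=-D(\mu_i)/\Delta'(\mu_i)$. This is $0$ for $i>m$, and it is $-N(\mu_i)/P'(\mu_i)$ for $i\le m$. Hence $\partial P$ and $N$ agree at $\mu_0,\dots,\mu_m$. Both have degree at most $m$, so they are equal.
\end{proof}

Apply the lemma with $N=0$ along a path that rotates each $z_n$ at a constant speed of at most $\pi$. We find that, for real $z\in\B$ with all $z_n\ne0$, the periodic spectrum depends only on the moduli $|z_n|$.

\subsection{Proof of Theorem \ref{thm:sharp}(b) and Theorem \ref{thm:dim}}

\begin{prop}\label{prop:circle}
Let $j\ge2$. There are real potentials $q,\tilde q\in\bigcap_{0<\sigma<j-3/2}C^\sigma(\T)$, numbers $b>0$ and $c\in\R$, and a polynomial $p$ with integer coefficients and $p(1)\ne0$, such that
\begin{equation}\label{eq:pair}
\theta_q(t)-\theta_{\tilde q}(t)=e^{-ct}(1-e^{-bt})^j\,p(e^{-bt}).
\end{equation}
For $j=2$ there is also a pair of the same regularity with
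\begin{equation}\label{eq:pair2}
\theta_q(t)-\theta_{\tilde q}(t)=e^{-ct}(1-e^{-b_1t})(1-e^{-b_2t}),\qquad b_1,b_2>0 .
\end{equation}
\end{prop}

\begin{proof}
We use the coordinates of Section \ref{sec:hill} with $s=j-1$.

\emph{Step 1: moving finitely many eigenvalues.} Let $z^*\in\B$ be real with $\inf_{n\ge1}n^s|z_n^*|>0$, and let $m\ge j$ be even. Let $\eta\mapsto(y_0(\eta),\dots,y_m(\eta))$ be a smooth real curve that starts at $(\mu_0(z^*),\dots,\mu_m(z^*))$ and has constant power sums of orders $1,\dots,j-1$. We claim that for small $\eta$ there is a real $z(\eta)\in\B$, with all $z_n(\eta)\neq0$, whose periodic spectrum consists of the $y_i(\eta)$ and the $\mu_i(z^*)$ with $i>m$.

Put $P_\eta(\lambda)=\prod_i(\lambda-y_i(\eta))$. By Newton's identities, $N_\eta=\partial_\eta P_\eta$ has degree at most $m+1-j$. Consider the differential equation
\[
\frac{dz_n}{d\eta}=\frac{F_n(z;N_\eta)}{8\,\overline{z_n}}\quad(n\ge1),\qquad z_{-n}=\overline{z_n},\qquad z(0)=z^* .
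\]
After multiplication by $n^s$, the right side is $n^{2s}F_n/(8n^s\overline{z_n})$. Near $z^*$, the numerators are bounded and Lipschitz uniformly in $n$, by \eqref{eq:Fbound} and Cauchy's estimate. The denominators are uniformly Lipschitz and bounded away from zero. So the equation has a local solution in $\F_s$. Since $\gamma_n^2=4|z_n|^2$, the solution satisfies $d\gamma_n^2/d\eta=F_n$. Lemma \ref{lem:deform} shows that $P(\cdot,z(\eta))=P_\eta$ and that the other periodic eigenvalues are constant. This proves the claim.

\emph{Step 2: the starting point.} Let $I=2^{2j-2}$ and $m=2I$, and let $\delta>0$ be small. Put $z_{\pm2i}=w_i\in[\delta/2,3\delta/2]$ for $1\le i\le I$, and $z_n=\delta|n|^{-s}$ for all other $n$. By Lemma \ref{lem:coord},
\[
\lambda_{2i}^+=4i^2+w_i+\varrho_i(w),\qquad\varrho_i(w)=O(\delta^2),
\]
with $\varrho_i$ continuous. Brouwer's theorem gives a fixed point of $w\mapsto(\delta-\varrho_i(w))_{i\le I}$. At the corresponding point $z^*$ we have
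\[
\lambda_{2i}^+=4i^2+\delta,\qquad1\le i\le I .
\]

\emph{Step 3: two moves.} We use Prouhet's signs $\varsigma_i=\pm1$, defined by
\[
\sum_{i=1}^I\varsigma_ix^{i-1}=\prod_{l=0}^{2j-3}(1-x^{2^l}).
\]
This polynomial has a zero of order exactly $2j-2$ at $x=1$. So $\sum_i\varsigma_if(i)$ vanishes for polynomials $f$ of degree less than $2j-2$, and is nonzero when the degree equals $2j-2$.

In the first move, raise by $\eta$ those $\lambda_{2i}^+$ with $\varsigma_i=1$. In the second, raise by $\eta$ those with $\varsigma_i=-1$. For $1\le l\le j-1$, the expression $(4i^2+\delta+\eta)^l-(4i^2+\delta)^l$ has degree at most $2j-4$ in $i$. Hence the two moves change the power sums of orders $1,\dots,j-1$ by the same amounts. We restore these power sums by adjusting $\lambda_2^-,\lambda_4^-,\dots,\lambda_{2j-2}^-$, in the same way for both moves. The implicit function theorem allows this, because the Jacobian is a nonzero multiple of a Vandermonde determinant.

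Step 1 now applies to both curves. Take $\eta=b$ small, with $1/b$ an integer. The two resulting potentials satisfy
\[
\theta_q(t)-\theta_{\tilde q}(t)=e^{-\delta t}(e^{-bt}-1)\sum_{i=1}^I\varsigma_ie^{-4i^2t}.
\]
The last sum is a polynomial in $e^{-bt}$ with integer coefficients, and it vanishes at $t=0$ to order exactly $j-1$. This gives \eqref{eq:pair}.

For \eqref{eq:pair2}, take $j=m=2$. Let $\tilde q=Q(z^*)$, and use Step 1 to move $\lambda_2^\pm$ to $\lambda_2^\pm\pm\eta$. The difference of the heat traces is
\[
e^{-(\lambda_2^--\eta)t}(1-e^{-\eta t})(1-e^{-(\gamma_2+\eta)t}).
\]

\emph{Step 4: regularity.} Each potential above has the form $Q(z)$ with $0<|z_n|\lesssim|n|^{-s}$. We may replace each pair $z_n,z_{-n}$ by $\pm|z_n|$, with any sign, without changing the spectrum. Choose the signs independently at random. By the Salem--Zygmund inequality \cite[Chapter 6]{Kah}, almost surely the part of $z$ with frequencies $2^l\le|n|<2^{l+1}$ has uniform norm $O(\sqrt{l+1}\,2^{l(1/2-s)})$. By \eqref{eq:Q}, the same part of $Q(z)-z$ has uniform norm $O(2^{l(1/4-s)})$. Bernstein's inequality then gives $Q(z)\in C^\sigma$ for every $\sigma<s-1/2=j-3/2$.
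\end{proof}

For $b>0$, let $X_b$ be a flat two-torus of area $4\pi/b$, with a line bundle of degree one and constant curvature. The spectrum of $\nabla^*\nabla$ consists of the Landau levels $b(n+\frac12)$, $n\ge0$, and each is simple. Its heat trace is
\begin{equation}\label{eq:landau}
\frac{e^{-bt/2}}{1-e^{-bt}}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(b)]
Write $d=2r+1$ and $j=k+r$. Then $s_*=j-3/2$, so $j\ge2$. Take $q,\tilde q,b$ as in \eqref{eq:pair}. On $M=X_b^r\times\T$, let $V$ and $\tilde V$ be $q$ and $\tilde q$, viewed as functions of the last coordinate. Heat traces multiply, so by \eqref{eq:landau},
\[
\theta_V(t)-\theta_{\tilde V}(t)=e^{-(c+rb/2)t}(1-e^{-bt})^k\,p(e^{-bt}).
\]
The right side is a finite sum of exponentials. By uniqueness of Laplace transforms, $\nu$ has finite support. The right side also vanishes at $t=0$ to order exactly $k$, so $\int x^k\,d\nu\ne0$.

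If $d=5$ and $k=0$, use \eqref{eq:pair2} on $X_{b_1}\times X_{b_2}\times\T$ instead. The difference of the heat traces is then the single exponential $e^{-(c+(b_1+b_2)/2)t}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}]
For $k=0$ and odd $d$, we have $s_*<0$ if $d\le3$ and $s_*>0$ if $d\ge5$. So Theorem \ref{thm:sharp} and Proposition \ref{prop:pairs} settle all odd dimensions.

For $d=2r$ we use the familiar supersymmetry of the Pauli operator. Take $2^{r-1}$ copies of the line bundle over $X_1^r$. Let $V$ be the constant diagonal matrix whose entries are the cardinalities of the even subsets of $\{1,\dots,r\}$. Define $\tilde V$ in the same way from the odd subsets. Then
\[
\theta_V(t)-\theta_{\tilde V}(t)=\frac{e^{-rt/2}}{(1-e^{-t})^r}\sum_{l=0}^r(-1)^l\binom rle^{-lt}=e^{-rt/2}.
\]
So $\nu$ is a Dirac mass, and (i) fails by Proposition \ref{prop:pairs}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}}

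Fix $s$ with $\max(\frac12,a-\frac14)<s<a$. Almost surely $q\in\F_s$. We first prove rigidity, which follows from a pathwise criterion.

\begin{lemma}\label{lem:small}
Let $k\ge0$. Every almost isospectral pair in the class of real, mean zero $q\in L^2(\T)$ with
\begin{equation}\label{eq:small}
\liminf_{n\to\infty,\ n\ \mathrm{odd}}n^{k-1}\gamma_n=0
\end{equation}
satisfies \eqref{eq:moments}.
\end{lemma}

\begin{proof}
Let $q,\tilde q$ be such a pair, with discriminants $\Delta,\tilde\Delta$, and let $\nu=\Pi_{\tilde q}-\Pi_q$. The discriminants have order $1/2$. By Hadamard's theorem, $R=(\tilde\Delta-2)/(\Delta-2)$ is a rational function with divisor $\nu$. By \eqref{eq:disc}, $R\to1$ as $\lambda\to-\infty$. Hence $\nu(\R)=0$ and, for large $\lambda$,
\[
\log R(\lambda)=-\sum_{l\ge1}\frac{1}{l\lambda^l}\int x^l\,d\nu .
\]
Suppose that the first nonzero moment has order $l\le k$. After exchanging $q$ and $\tilde q$ if necessary, it is positive. Then $0<R\le1-cn^{-2l}$ on $J_n=[n^2-n/4,n^2+n/4]$ for all large $n$, with $c>0$.

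Let $n$ be large and odd. By \eqref{eq:disc} and Cauchy's estimate, $|\Delta''|\lesssim n^{-2}$ on $J_n$. We have $\Delta=-2$ at both ends of the $n$-th gap, and $|\Delta|\le2$ on the rest of $J_n$. So $0\le2-\Delta\le4+C\gamma_n^2n^{-2}$ on $J_n$. At the point $\tilde\lambda_n^+\in J_n$ this gives
\[
4=2-\tilde\Delta=R\,(2-\Delta)\le(1-cn^{-2l})(4+C\gamma_n^2n^{-2}).
\]
Thus $\gamma_n\gtrsim n^{1-l}\ge n^{1-k}$ for all large odd $n$, which contradicts \eqref{eq:small}.
\end{proof}

Let $k\le a+3/2$. Since $s+\frac34>a+\frac12\ge k-1$, Lemma \ref{lem:coord} gives
\[
\gamma_n=2\kappa\sigma_n|\zeta_n|+o(n^{1-k})\quad\text{almost surely.}
\]
For each $\eta>0$, the events $\{|\zeta_n|^2\le\eta/n\}$, with $n$ odd, are independent and their probabilities have a divergent sum. By the Borel--Cantelli lemma, $\liminf n^{1/2}|\zeta_n|=0$ along odd $n$. As $n^{k-1}\sigma_n\lesssim n^{1/2}$, condition \eqref{eq:small} holds almost surely. Lemma \ref{lem:small} and Proposition \ref{prop:pairs} show that $\Pi_q$ is $k$-rigid.

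We turn to the converse. Let $j>a+3/2$ be an integer, let $m\ge j$ be even, and put $B=[-1,(m+1)^2]$. Suppose that $\int_Bx^j\,d\Pi_q$ is almost surely a measurable function of $\Pi_q|_{B^c}$. By Fubini's theorem this remains true for some fixed value of $\kappa$, which we absorb into $\sigma_n$. Let $\G$ be the resulting Gaussian law. We will find a vector field that fixes the outside eigenvalues, changes the $j$-th power sum, and has an integrable divergence.

\medskip
\emph{Step 1: passing to gap coordinates.} The measure $\G$ lives on the separable space $\mathcal W$ of real $z\in\F_s$ with $|n|^sz_n\to0$. Its Cameron--Martin space is $\mathcal K=\{z:\sum_{n\ge1}|z_n|^2/\sigma_n^2<\infty\}$. Because $s>a-\frac14$, the real part of $\F_{s+3/4}$ embeds continuously in $\mathcal K$.

We use the following case of Ramer's theorem \cite{Ra}. Let $\mathrm{Id}+K$ be a homeomorphism between open subsets of $\mathcal W$. Suppose that $K$ is $C^1$ with values in $\mathcal K$, and that $\mathrm{Id}+DK(z)$ is invertible on $\mathcal K$ for every $z$. Then $\mathrm{Id}+K$ and its inverse preserve $\G$-null sets. The Hilbert--Schmidt hypotheses of \cite{Ra} are automatic here, since a bounded operator $T:\mathcal W\to\mathcal K$ satisfies $\|T|_{\mathcal K}\|_{\rm HS}^2=\int\|Tz\|_{\mathcal K}^2\,d\G\lesssim\|T\|^2$. The idea of combining this theorem with smoothing of nonlinear Fourier coordinates appears in work on the KdV equation; see \cite{HK}.

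By \eqref{eq:Q} and Cauchy's estimate, the theorem applies to $Q$ on $\B\cap\mathcal W$ once $\rho$ is small. For real $z\in\B$, the periodic eigenvalues in $B$ are exactly $\mu_0,\dots,\mu_m$. Therefore
\[
S(z)=\sum_{i=0}^m\mu_i(z)^j
\]
agrees $\G$-almost everywhere on $\B\cap\mathcal W$ with a function measurable for
\[
\mathcal T=\sigma(\mu_i:i>m)=\sigma(\tau_n,\gamma_n^2:n>m\text{ even}).
\]

\medskip
\emph{Step 2: a cutoff.} Write $z_n=\sigma_n\sqrt{u_n}\,e^{i\vartheta_n}$ for $n\ge1$. Under $\G$ the $u_n$ are standard exponential variables, the $\vartheta_n$ are uniform, and all are independent. Let
\[
\beta_n=(\rho/2)^2n^{-2s}\sigma_n^{-2}\asymp n^{2(a-s)}.
\]
For large $n$, choose a smooth function $0\le\chi_n\le1$ of total variation $2$, supported in $[n^{-2},\beta_n]$ and equal to $1$ on $[2n^{-2},\beta_n/2]$. For the remaining $n$, choose any nonzero smooth $0\le\chi_n\le1$ with compact support in $(0,\beta_n)$.

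Since $\sum_n(1-\E\chi_n(u_n))<\infty$, we may normalize $\prod_n\chi_n(u_n)\,d\G$ to a probability measure $\G'\ll\G$. Write $\E'$ for its expectation. Under $\G'$ the variables $u_n,\vartheta_n$ remain independent, and almost surely $\|z\|_s\le\rho/2$ and $u_n\gtrsim n^{-2}$. Each $u_n$ has a smooth density $f_n$ with compact support in $(0,\infty)$, and uniformly in $n$,
\begin{equation}\label{eq:dens}
\int|f_n'|\lesssim1,\qquad\E'u_n^{-1/2}\lesssim1 .
\end{equation}
If $\Psi$ is bounded and holomorphic on $\B$, then Cauchy's estimate and $n^s\sigma_n\lesssim1$ give, $\G'$-almost surely,
\begin{equation}\label{eq:cauchy}
|\partial_{u_n}\Psi|\lesssim u_n^{-1/2}\sup_{\B}|\Psi| .
\end{equation}

\medskip
\emph{Step 3: the vector field.} Apply Lemma \ref{lem:deform} with $N=\lambda^{m+1-j}$, and put
\[
v_n=\frac{F_n(z;N)}{4\sigma_n^2},\qquad X=\sum_{n\ge1}v_n\,\partial_{u_n}.
\]
By \eqref{eq:Fbound}, we have $\sup_\B|v_n|\lesssim\delta_n:=n^{2a+2-2j}$. The assumption $j>a+3/2$ says precisely that $\sum\delta_n<\infty$.

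The field $X$ is the derivative in the direction $\dot z_n=v_nz_n/(2u_n)$. Almost surely under $\G'$,
\[
|\dot z_n|\lesssim\sigma_n\delta_nu_n^{-1/2}\lesssim\sigma_n\,n\delta_n\lesssim\sigma_n .
\]
So $\dot z\in\mathcal W$, and its Fourier series converges in $\F_s$. Since $\gamma_n^2=4\sigma_n^2u_n$, we have $X\gamma_n^2=F_n$. Lemma \ref{lem:deform} gives $XP=\lambda^{m+1-j}$ and $X\mu_i=0$ for $i>m$. By Newton's identities, $S$ equals $-j$ times the coefficient of $\lambda^{m+1-j}$ in $P$, plus a polynomial in the coefficients of higher powers of $\lambda$. Hence
\begin{equation}\label{eq:XS}
XS=-j,\qquad X\tau_n=X\gamma_n^2=0\quad(n>m\text{ even}).
\end{equation}

\medskip
\emph{Step 4: integration by parts.} By \eqref{eq:dens} and \eqref{eq:cauchy}, the $n$-th term of
\[
Y=-\sum_{n\ge1}\Big(\partial_{u_n}v_n+v_n\frac{f_n'(u_n)}{f_n(u_n)}\Big)
\]
has norm $O(\delta_n)$ in $L^1(\G')$. So the series converges in $L^1(\G')$.

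Let $\Psi$ be a $C^1$ function of finitely many bounded holomorphic functions on $\B$ that are real on real $z$. For the same reason, $\sum_nv_n\partial_{u_n}\Psi$ converges absolutely in $L^1(\G')$. Integrating by parts in each $u_n$ and summing gives
\begin{equation}\label{eq:ibp}
\E'[X\Psi]=\E'[\Psi Y].
\end{equation}
If $\Psi$ depends only on finitely many $\tau_n,\gamma_n^2$ with $n>m$ even, the left side vanishes by \eqref{eq:XS}. These functions form an algebra that generates $\mathcal T$, so $\E'[Y\mid\mathcal T]=0$.

By Step 1, the bounded function $S$ is $\G'$-almost surely equal to a $\mathcal T$-measurable function. Hence $\E'[SY]=0$. But \eqref{eq:ibp} and \eqref{eq:XS} give $\E'[SY]=-j$. This contradiction completes the proof.\qed

\end{document}
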